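# Efficient-Firm Counts and Consistency of Smooth Bootstraps for DEA Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smooth bootstraps for data envelopment analysis (DEA) estimators draw pseudo-firms from behind an estimated frontier. A few specially constructed frontier estimates are known to work. This paper characterizes those that work and shows how to recognize them from the data. The true frontier is convex, with a positive definite Hessian almost everywhere. The density of the data is continuous, positive at the frontier, and consistently estimated. A single convex, freely disposable, consistent, but otherwise arbitrary frontier estimate is used throughout a region, and performance is averaged over that region. In this setting the bootstrap can understate the bias of DEA but asymptotically cannot overstate it. It is consistent if and only if pseudo-samples contain, asymptotically and after adjustment for their size, as many efficient firms as the original sample. Equivalently, the frontier estimate must reproduce the full Hessian on the scale of a DEA facet. If the count falls short by a fraction $\delta$, the mean error of the bootstrap quantiles is asymptotically at most a multiple of $\sqrt\delta$, and this exponent is sharp.

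*Key Words:* bootstrap, data envelopment analysis, efficient firms, frontier, random polytope.

## 1 Introduction

Data envelopment analysis (DEA) measures the efficiency of a firm by its distance from the boundary of the smallest convex, freely disposable set containing the data. The method goes back to Farrell (1957), Charnes et al. (1978) and Banker et al. (1984), and is standard in applied work on productivity. With $p$ inputs, $q$ outputs and a smooth, curved frontier, its error is of order $n^{-2/(p+q+1)}$ (Kneip et al., 1998). The limiting distribution was found by Gijbels et al. (1999) for $p=q=1$, and in higher dimensions by Jeong and Park (2006) and by Kneip, Simar and Wilson (2006; hereafter KSW). Because this distribution involves the unknown curvature, inference is usually made by the bootstrap.

A smooth bootstrap draws pseudo-firms from an estimated density behind an estimated frontier. Simar and Wilson (1998, 2000) use the DEA frontier itself. KSW argue that this frontier is too rough, consider convolving it, and prove consistency for a particular rescaled version. Later work simplifies the computations (Kneip et al., 2011) or develops sub-sampling (Simar and Wilson, 2011). These results give sufficient conditions for one algorithm at a time; Sen et al. (2010) treat the related case of the Grenander estimator. They leave aside a question raised by the first step of KSW's Algorithm #2. ***Which frontier estimates can be used in that step, and can one tell from the data whether a given estimate is among them?***

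This paper answers both parts of the question when one frontier estimate serves a whole region and performance is averaged over the region. The true frontier must be convex and curved at almost every point. The density must be continuous, positive at the frontier, and consistently estimated. The frontier estimate must be convex, freely disposable and consistent, but no rate of convergence or smoothness is required of it.

Theorem 1 shows that such a bootstrap can err in only one direction: asymptotically it may understate the average bias of DEA, but it cannot overstate it. Theorem 2 shows that getting this one number right forces the entire bootstrap distribution to be right. The number has an observable counterpart. With pseudo-samples of size $n$, and counting within the region, the bootstrap is consistent if and only if

$$\frac{\text{expected number of efficient firms in a pseudo-sample}}{\text{number of efficient firms in the sample}}\xrightarrow{p}1.$$

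Theorem 2 also identifies the frontier estimates for which this happens. Their second differences, at the scale of a DEA facet, must estimate the entire Hessian, although the limiting distribution depends only on its determinant. Theorem 3 bounds the error of an inconsistent bootstrap in terms of the shortfall in the count. Differentiability turns out not to be the issue: a sufficiently accurate piecewise linear frontier works, while with pseudo-samples of size $n$ an envelope through the efficient firms fails however smooth it is.

Several ideas are borrowed from stochastic geometry. The link between vertices and missed probability is due to Efron (1965). Convexity of the volume of a hull under parallel movement of its points is due to Rogers and Shephard (1958). It underlies the theorem of Groemer (1974) that random polytopes miss the largest share of volume in ellipsoids; Ambrus and Böröczky (2014) give a stability version for simplices. For a fixed body, the missed volume is governed by affine surface area (Schütt, 1994), which is upper semicontinuous (Lutwak, 1991; Ludwig, 2001). Theorem 1 is a counterpart of that semicontinuity for bodies that change with the sample size, and the localization in Lemma A1 follows Ludwig's idea. Lemmas 1–3 and the sufficiency of the Hessian condition are variants of known results, the last of KSW's Theorem 4. The main new step is Proposition 1, which yields the converse and the error bound.

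Section 2 sets out the model, and Section 3 analyzes the bootstrap error for an arbitrary frontier estimate. Section 4 contains the characterization and the error bound, which are applied to particular frontiers in Section 5. Section 6 concludes.

## 2 A Statistical Model for Smooth Bootstraps

Firms use inputs $X\in\mathbb R^p_+$ to produce outputs $Y\in\mathbb R^q_+$, where $p,q\ge1$. Put $d=p+q$ and $k=d-1$. Following KSW, fix an input vector $x$ with positive elements and write $X=\gamma x/\|x\|+Z$ with $Z\perp x$. After choosing an orthonormal basis of $x^\perp$, we regard $U=(Z,Y)$ as a point of $\mathbb R^k$. Below, $B_R$ is the ball of radius $R$ about the origin of $\mathbb R^k$, and $|S|$ is the volume of a set $S$.

A closed, convex subset of $\mathbb R_+^{p+q}$ with strongly disposable inputs and outputs has the form $\{(u,\gamma)\mid\gamma\ge h(u)\}$ for a convex function $h:\mathbb R^k\to[0,\infty]$. We call such a function a ***frontier***. The true frontier is $g$, which KSW write as $g_x$.

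The ***DEA frontier*** of finitely many points $(U_i,\gamma_i)$ is the largest frontier lying on or below all of them. A point is ***efficient*** if it lies on this frontier; for positive inputs, this means that its DEA score is one. The DEA frontier of the sample is denoted by $\widehat g$.

One elementary property will be used repeatedly. Let $\ell$ be affine, and suppose that for some frontier $h$ the function $h-\ell$ attains its minimum in the interior of $\{h<\infty\}$. Then $\ell$ is parallel to a supporting hyperplane at a point with positive outputs, so its shadow prices are non-negative. Hence the DEA frontier $\widehat h$ of any finite set satisfies

$$\min_u\,[\widehat h(u)-\ell(u)]=\min_i\,[\gamma_i-\ell(U_i)],\tag{2.1}$$

and any point attaining the minimum on the right is efficient.

The distributional Hessian of a finite convex function $g$ is a positive semidefinite matrix-valued measure $\mathcal M$. By Alexandrov's theorem, $g$ has a second-order Taylor expansion at almost every $u$. The matrix $g''(u)$ in this expansion is the density of the absolutely continuous part of $\mathcal M$ (Evans and Gariepy, 1992, Sections 6.3–6.4).

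**Assumption 1.** *The frontier $g$ is finite on a bounded open set $O\subset\mathbb R^k$, and $g''(u)$ is positive definite for almost every $u\in O$.*

**Assumption 2.** *The $n$ observations are iid. With $\Delta_i=\gamma_i-g(U_i)$, the pair $(U_i,\Delta_i)$ has a density $f$ on $\mathbb R^k\times\mathbb R_+$ that is continuous and positive on $O\times[0,e_0]$ for some $e_0>0$.*

These are local versions of the conditions used by KSW, except that kinks are allowed. Write $f_0(u)=f(u,0)$. The region of interest is a fixed compact set $K\subset O$ with $|K|>0$.

A ***smooth bootstrap*** is a triple $(h,\widetilde f,m)$ computed from the sample, consisting of a frontier $h$, a density $\widetilde f$ on $\{h<\infty\}\times\mathbb R_+$, and a size $m$. One draws $m$ iid pairs $(U_i^*,\Delta_i^*)$ from $\widetilde f$, sets $\gamma_i^*=h(U_i^*)+\Delta_i^*$, and computes the DEA frontier $\widehat h$ of this pseudo-sample. The usual choice is $m=n$.

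**Assumption 3.** *As $n\to\infty$, $m\xrightarrow{p}\infty$, and for every compact $K'\subset O$,*

$$\sup_{K'}|h-g|\xrightarrow{p}0\qquad\text{and}\qquad\sup_{K'\times[0,e_0]}|\widetilde f-f|\xrightarrow{p}0.$$

The condition on $\widetilde f$ corresponds to KSW's Assumption 7. Assumptions 1–3 are maintained throughout.

A non-random sequence of triples satisfying Assumption 3 will be called ***admissible***; the true model $(g,f,n)$ is an example. Every subsequence has a further subsequence along which Assumption 3, and any countable list of other convergences in probability, hold almost surely. It therefore suffices to prove statements about conditional bootstrap quantities for admissible sequences. For these, $h$ is eventually uniformly Lipschitz on compact subsets of $O$.

Let $\varepsilon=m^{-1/(d+1)}$, which is the order of the width of a DEA facet. The normalized bootstrap error is

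$$T(u)=\varepsilon^{-2}\min\{\widehat h(u)-h(u),\,e_0\}.\tag{2.2}$$

The truncation keeps expectations finite when the linear program is infeasible. Let $H_u$ be the distribution function of $T(u)$ given the sample. Conditional expectation is written $\mathbb E^*$, or simply $\mathbb E$ for admissible sequences. The local shape of $h$ is described by

$$G_u(v)=\varepsilon^{-2}\left[h(u+\varepsilon v)-h(u)-\varepsilon h'(u)^Tv\right],\tag{2.3}$$

where $h'(u)$ is a subgradient. The function $G_u$ is convex and non-negative, and $G_u(0)=0$.

Results are stated for frontier errors, which are proportional to errors in the Farrell input measure $\theta$. Consider a point with positive inputs whose radial projection is $(u,g(u))$, where $g$ is differentiable at $u=(z,y)\in O$. The ratio $t=\widehat\theta/\theta$ solves $tg(u)=\widehat g(tz,y)$. Since slopes of convergent convex functions converge,

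$$\frac{\widehat\theta}{\theta}-1=\frac{\widehat g(u)-g(u)}{g(u)-z^T\nabla_zg(u)}\,(1+o_p(1)).$$

The same factor applies in the bootstrap world at $(u,h(u))$.

## 3 Asymptotic Behavior of the Bootstrap Error

We first describe the limiting distribution in a form that permits comparisons between frontiers. For a positive definite matrix $A$, let $Q_A(v)=v^TAv/2$. Let $\Pi$ be a Poisson process of intensity $\lambda$ on $\mathbb R^k\times\mathbb R_+$, and take the lower convex hull of the points $(v,Q_A(v)+e)$, $(v,e)\in\Pi$.

Almost surely, the facets of this hull project onto a locally finite tessellation of $\mathbb R^k$ into simplices, which we call cells. Up to a linear map, this is the $\beta$-Delaunay tessellation with $\beta=0$ (Gusakova et al., 2022, Section 3; see also Calka et al., 2013). Translating $Q_A$ changes it by an affine function, so the cells and the height of the hull above $Q_A$ are jointly stationary.

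Let $S$ be the cell containing the origin, with vertices $v_1,\dots,v_d$ in random order. Let $\alpha_1,\dots,\alpha_d$ be the barycentric coordinates of the origin, and let $\ell$ be the affine function describing the facet above $S$. Define the height $W$ and the ***cap*** $C$ by

$$W=\ell(0),\qquad C=\{(v,e)\mid 0\le e\le\ell(v)-Q_A(v)\}.$$

Every other cell has a cap defined in the same way. Write $W_0$ for $W$ when $A=I$ and $\lambda=1$, and put

$$s(A,\lambda)=\left(\det A/\lambda^2\right)^{1/(d+1)}.$$

**Lemma 1.** *(a) Given the facet above $S$, the remaining points of $\Pi$ form a Poisson process of intensity $\lambda$ outside $C$.*

*(b) $W$ is distributed as $s(A,\lambda)W_0$ and has a density. The diameter of $C$ has finite moments of all orders.*

*(c) $\mathbb E(\lambda|S|)^{-1}=\phi_d\,\mathbb EW$, where $\phi_d<\infty$ depends only on $d$.*

**Proof.** A set of $d$ points spans a facet exactly when its cap contains no other point. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) gives (a). It also shows that $(v_1,\dots,v_d,\ell)$ has density

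$$d^{-1}\lambda^d\,|S|\,e^{-\lambda|C|}\,\mathbf 1\{0\in S,\ \ell(v_i)\ge Q_A(v_i)\ \forall\,i\},\tag{3.1}$$

because the map from the coefficients of $\ell$ to the heights of the $d$ points has Jacobian $k!\,|S|$.

For $A=I$, write $\ell(v)-Q_I(v)=(r^2-\|v-c\|^2)/2$. Then $\|c\|\le r$, $\|v_i\|\le2r$, and $|C|$ is proportional to $r^{d+1}$. Thus (3.1) gives the density of $W$, the moments of the diameter, and $\mathbb E|S|^{-1}<\infty$. In general, with $s=s(A,\lambda)$, the substitution $v=s^{1/2}A^{-1/2}v'$, $e=se'$ leads to the case $(I,1)$. It multiplies both $W$ and $(\lambda|S|)^{-1}$ by $s$. ■

The constant $\phi_d$ is the mean number of cells per vertex, since $\mathbb E|S|^{-1}$ and $\lambda\mathbb EW$ are the intensities of cells and of vertices. In particular, $\phi_2=1$ and $\phi_3=2$.

**Lemma 2.** *Consider an admissible sequence and a point $u\in O$ at which $G_u\to Q_A$ uniformly on bounded sets, with $A$ positive definite. Then $T(u)$ converges in distribution to $s(A,f_0(u))W_0$, and the distance from $u$ to the nearest efficient $U_i^*$ is $O_p(\varepsilon)$. The errors at two distinct such points are asymptotically independent.*

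**Proof.** Subtract the tangent plane at $u$ and rescale. The pseudo-observations become $(v,G_u(v)+e)$, where $(v,e)=((U_i^*-u)/\varepsilon,\Delta_i^*/\varepsilon^2)$. Since $m\varepsilon^{k+2}=1$, the pairs $(v,e)$ in $B_R\times[0,R]$ converge in total variation to the restriction of $\Pi$ with $\lambda=f_0(u)$. At two distinct points they converge jointly to independent processes. We may therefore suppose that they coincide with $\Pi$ on this window.

Suppose also that $C\subset B_{R-1}\times[0,R-1]$, which has probability close to one for large $R$. Let $\eta_n=\sup_{B_R}|G_u-Q_A|\to0$. On the sphere $\|v\|=R$ the function $Q_A-\ell$ has a positive minimum, which eventually exceeds $2\eta_n$. Since $G_u(0)-\ell(0)\le0$, convexity gives $G_u-\ell>\eta_n$ for $\|v\|\ge R$. Hence $G_u-\ell$ attains its minimum inside $B_R$, and (2.1) applies.

Every rescaled pseudo-observation lies on or above $\ell-\eta_n$. Within the window this holds because $C$ has no interior points of $\Pi$. Above the window it holds because $\ell-Q_A\le R$, and for $\|v\|>R$ it has just been shown. On the other hand, the $d$ pseudo-observations over the vertices of $S$ lie on or below $\ell+\eta_n$. Consequently $|T(u)-W|\le\eta_n$, and the efficient point supplied by (2.1) lies over $B_R$. ■

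Applied to the true model, Lemma 2 shows that for almost every $u$ the limiting distribution of $n^{2/(d+1)}(\widehat g(u)-g(u))$ is

$$F_u(t)=\operatorname{Prob}(\sigma(u)W_0\le t),\qquad\sigma(u)=s(g''(u),f_0(u)).$$

Its mean, the asymptotic bias, is $\mu(u)=\sigma(u)\mathbb EW_0$. We say that the bootstrap is ***consistent on $K$*** if

$$\int_K\sup_t|H_u(t)-F_u(t)|\,du\xrightarrow{p}0.\tag{3.2}$$

Consistency at almost every point of $K$ implies (3.2), so every necessary condition below also applies to it.

For a general estimate $h$, the functions $G_u$ need not converge. The next result bounds the bootstrap error nonetheless. We evaluate the linear program at the reference firms that would be optimal if $h$ were a paraboloid. This produces a term $L$, linear in the departure of $h$ from the paraboloid, which averages to zero over $u$. Exchanging one reference firm then lowers the error by an amount $P$, which cannot be small on average unless $|L|$ is.

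**Proposition 1.** *Consider an admissible sequence. Let $\chi\ge0$ be smooth and not identically zero, with compact support in $O$, and let*

$$A=\frac{\int\chi\,d\mathcal M}{\int\chi},\qquad0<\lambda<\min_{\operatorname{supp}\chi}f_0.$$

*Construct $S$ and $W$ from $(A,\lambda)$. Call a cell small if its cap has diameter at most $\varepsilon^{-1/2}$, and put*

$$L_u=\mathbf 1\{S\text{ is small}\}\sum_{i=1}^d\alpha_i\,(G_u-Q_A)(v_i).$$

*Then $\mathbb E\left|\int\chi(u)L_u\,du\right|\to0$. Moreover, random functions $W(u)$, $L(u)$, $P(u)\ge0$ and $\zeta(u)\ge0$ can be defined on $\operatorname{supp}\chi$, jointly with the pseudo-sample, so that*

*(a) $(W(u),L(u))$ is distributed as $(W,L_u)$ for each $u$;*

*(b) $T(u)\le W(u)+L(u)-P(u)+\zeta(u)$, where $\sup_u\mathbb E\zeta(u)\to0$;*

*(c) for every $\tau>0$,*

$$\int\chi\,\mathbb E|L|\le2d\left(1+\frac1\tau\right)\int\chi\,\mathbb EP+\tau\phi_d\,\mathbb EW\int\chi+o(1).$$

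**Proof.** The matrix $A$ is positive definite by Assumption 1. Fix a small $S$ and recall that $\sum_i\alpha_iv_i=0$. A change of variables and a Taylor expansion of $\chi$ give

$$\begin{aligned}\int\chi(u)\sum_i\alpha_iG_u(v_i)\,du&=\varepsilon^{-2}\int h(u)\sum_i\alpha_i\left[\chi(u-\varepsilon v_i)-\chi(u)\right]du\\&=\frac12\sum_i\alpha_i\,v_i^T\left(\int h\chi''\right)v_i+O\left(\varepsilon\max_i\|v_i\|^3\right).\end{aligned}\tag{3.3}$$

Here $\int h\chi''\to\int g\chi''=A\int\chi$, so the first assertion follows from Lemma 1(b). Since $G_u\ge0$, applying (3.3) to a smooth function equal to one on $\operatorname{supp}\chi$ also gives

$$\int_{\operatorname{supp}\chi}\mathbb E(L_u)_+\,du=O(1).\tag{3.4}$$

Next we couple $\Pi$ with the pseudo-sample. There are a neighborhood $O'$ of $\operatorname{supp}\chi$ and constants $\eta>0$, $\lambda'>\lambda$ such that eventually $\widetilde f\ge\lambda'$ on $O'\times[0,\eta]$. Each pair $(U_i^*,\Delta_i^*)$ is thus, with probability $\lambda'\eta|O'|$, a uniform draw from this set. Except with probability exponentially small in $m$, the number of such draws exceeds an independent Poisson variable with mean $m\lambda\eta|O'|$. Outside this exceptional event, we can arrange that every point $(\varepsilon v,\varepsilon^2e)$ in $O'\times[0,\eta]$ with $(v,e)\in\Pi$ is one of the pairs $(U_i^*,\Delta_i^*)$.

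Let $S(u)$ be the cell containing $u/\varepsilon$, with vertices $w_i$ and barycentric coordinates $\alpha_i(u)$. Only cells for which $\varepsilon S(u)$ meets $\operatorname{supp}\chi$ are needed. Let $W(u)$ be the height of the hull above $Q_A$ at $u/\varepsilon$. If $S(u)$ is not small, set $L(u)=P(u)=0$. If it is small, put $\xi(w)=\varepsilon^{-2}h(\varepsilon w)-Q_A(w)$ and

$$L(u)=\sum_i\alpha_i(u)\xi(w_i)-\xi(u/\varepsilon).$$

Stationarity gives (a).

Represent each $(v,e)\in\Pi$ by the point $(\varepsilon v,\,h(\varepsilon v)+\varepsilon^2e)$. The plane through the $d$ points representing the vertices of a small cell has height $h(u)+\varepsilon^2[W(u)+L(u)]$ at $u$. Among the other points over this cell, take the one lying deepest below the plane, and let $\varepsilon^2D$ be its depth. Put $D=0$ if no point lies below the plane. This point and the $d$ vertices span an inverted pyramid. Let $\varepsilon^2P(u)$ be the thickness of the pyramid at $u$, so that the average of $P$ over the cell is $D/d$.

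Convexity of $h$ gives $W+L-P\ge0$. Because $h$ is Lipschitz and $\varepsilon S(u)$ has diameter at most $\sqrt\varepsilon$, the corners of the pyramid lie within $O(\sqrt\varepsilon)$ of the graph of $h$. For large $n$ they are therefore pseudo-observations whenever the coupling succeeds, and then $\widehat h$ lies on or below the pyramid. This proves the inequality in (b), with

$$\zeta(u)=e_0\varepsilon^{-2}\,\mathbf 1\{S(u)\text{ is not small, or the coupling fails}\}.$$

By Lemma 1(b), $\mathbb E\zeta(u)\to0$ uniformly.

To prove (c), condition on the facet above a small cell $S(u)$. Put $\pi=\lambda|S(u)|$, and let $a$ be the average of $L_+$ over the cell. By Lemma 1(a), the other points over the cell form a Poisson process on $\{e>W(\varepsilon v)\}$. For $t\ge0$, the number with rescaled depth exceeding $t$ is therefore Poisson with mean

$$\lambda\int_{S(u)}(L(\varepsilon v)-t)_+\,dv\ge\pi(a-t)_+,$$

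by Jensen's inequality. Hence

$$\mathbb E(D\mid\text{facet})\ge\int_0^a\left(1-e^{-\pi(a-t)}\right)dt=\frac{\pi a-1+e^{-\pi a}}{\pi}.$$

For $y\ge0$ we have $y\le(1+1/\tau)(y-1+e^{-y})+\tau/2$, since the minimum of the difference between the two sides is $\tau^{-1}\log(1+\tau)-1+\tau/2\ge0$. Taking $y=\pi a$ yields

$$a\le\left(1+\frac1\tau\right)\mathbb E(D\mid\text{facet})+\frac{\tau}{2\lambda|S(u)|}.\tag{3.5}$$

This also holds, with $a=D=0$, for cells that are not small.

Let $\underline\chi(u)$ be the minimum of $\chi$ over $\varepsilon S(u)$. It is constant on cells, so $\int\underline\chi\,a=\int\underline\chi L_+$ and $\int\underline\chi D=d\int\underline\chi P$. Multiply (3.5) by $\underline\chi(u)$, take expectations and integrate. With Lemma 1(c), this gives

$$\mathbb E\int\underline\chi L_+\le d\left(1+\frac1\tau\right)\int\chi\,\mathbb EP+\frac\tau2\,\phi_d\,\mathbb EW\int\chi.$$

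On small cells $\chi-\underline\chi=O(\sqrt\varepsilon)$. By (3.4), we may therefore replace $\underline\chi$ by $\chi$ on the left at a cost of $o(1)$. Finally, $|L|=2L_+-L$ and $\int\chi\,\mathbb EL\to0$. ■

The first consequence is that the bootstrap is never pessimistic on average.

**Theorem 1.** *Under Assumptions 1–3, for every continuous $w\ge0$ on $K$ and every $t\in(0,\infty]$,*

$$\int_Kw(u)\,\mathbb E^*\min\{T(u),t\}\,du\le\int_Kw(u)\,\mathbb E\min\{\sigma(u)W_0,t\}\,du+o_p(1).$$

*In particular, $\int_Kw\,\mathbb E^*T\le\int_Kw\mu+o_p(1)$, and $\int_Kw\mu<\infty$.*

The proof appears in the appendix.

Pooled over the region, the true error thus dominates the bootstrap error asymptotically, in the sense of second-order stochastic dominance. A bootstrap bias correction may be too small on average, but to first order it cannot be too large.

## 4 Characterizing Consistent Bootstraps

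Theorem 1 gives an upper limit for the average bootstrap bias. This section shows that the bootstrap is consistent exactly when the limit is attained, and that the distance from the limit can be estimated by counting.

### 4.1 Counting Efficient Firms

Let $N$ be the number of efficient observations with $U_i\in K$, and let $N^*$ be the corresponding number in a pseudo-sample. Define

$$\rho_n=\left(\frac nm\right)^{\frac{d-1}{d+1}}\frac{\mathbb E^*N^*}{N}.\tag{4.1}$$

This ratio involves no unknown quantity, and $\mathbb E^*N^*$ is obtained by averaging over bootstrap replications.

**Lemma 3.** *Under Assumptions 1–3,*

$$\varepsilon^k\,\mathbb E^*N^*=\int_Kf_0\,\mathbb E^*T+o_p(1)\qquad\text{and}\qquad n^{-\frac{d-1}{d+1}}N\xrightarrow{p}\int_Kf_0\mu.$$

The lemma is proved in the appendix. Together with Theorem 1, it gives

$$\rho_n=\frac{\int_Kf_0\,\mathbb E^*T}{\int_Kf_0\mu}+o_p(1)\le1+o_p(1).\tag{4.2}$$

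**Theorem 2.** *Under Assumptions 1–3, the following statements are equivalent.*

*(a) The bootstrap is consistent on $K$.*

*(b) $\rho_n\xrightarrow{p}1$.*

*(c) For every $R>0$,*

$$\int_K\min\left\{1,\ \sup_{\|v\|\le R}\left|G_u(v)-\tfrac12v^Tg''(u)v\right|\right\}du\xrightarrow{p}0.$$

The proof appears in the appendix.

Condition (c) implies that the second difference

$$\varepsilon^{-2}\left[h(u+\varepsilon v)-2h(u)+h(u-\varepsilon v)\right]$$

converges in measure to $v^Tg''(u)v$ for every direction $v$. KSW turn to the bootstrap because $g''$ is hard to estimate. Theorem 2 shows that a frontier which works throughout a region has already estimated it. At a single point, Lemma 2 shows that any Hessian with the correct determinant would serve. Over a region this freedom disappears.

### 4.2 Bounding the Bootstrap Error

The ratio $\rho_n$ remains informative when it does not tend to one. Let

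$$\|H_u-F_u\|_1=\int|H_u(t)-F_u(t)|\,dt=\int_0^1|H_u^{-1}(\alpha)-F_u^{-1}(\alpha)|\,d\alpha,$$

and define

$$\mathcal E_n=\frac{\int_Kf_0(u)\,\|H_u-F_u\|_1\,du}{\int_Kf_0(u)\,\mu(u)\,du}.$$

Thus $\mathcal E_n$ is the mean absolute error of the bootstrap quantiles, over all levels and locations, relative to the mean of the correct quantiles.

**Theorem 3.** *Under Assumptions 1–3, with $\delta_n=(1-\rho_n)_+$,*

$$\delta_n-o_p(1)\le\mathcal E_n\le\sqrt{8d\phi_d\,\delta_n}+(2d+1)\delta_n+o_p(1).$$

This is also proved in the appendix. The constants depend only on $p+q$. With one input and one output, the upper bound is $4\sqrt{\delta_n}+5\delta_n+o_p(1)$.

Because the triple $(h,\widetilde f,m)$ may depend on the data in any way, $\rho_n$ can be used to choose it.

**Corollary 1.** *For each $n$, take a finite list of smooth bootstraps, of any length, over which Assumption 3 holds uniformly. If some choice from the lists is consistent on $K$, then so is the choice with the largest $\rho_n$.*

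**Proof.** The selected triple satisfies Assumption 3, so its ratio is at most $1+o_p(1)$ by (4.2). Its ratio is at least that of the consistent choice, which tends to one. Theorem 2 now applies. ■

## 5 Evidence from Particular Frontiers

Let $K'\subset O$ be a compact neighborhood of $K$.

**Corollary 2.** *Suppose that Assumptions 1–3 hold.*

*(a) If $\int_{K'}\min\{1,\varepsilon^{-2}|h-g|\}\xrightarrow{p}0$, the bootstrap is consistent on $K$.*

*(b) Let $h$ be the DEA frontier of any finite set, with $M_n$ efficient points over $K'$. Consistency on $K$ requires $\varepsilon^kM_n\xrightarrow{p}\infty$. For $h=\widehat g$, the bootstrap is consistent on $K$ if and only if $m/n\xrightarrow{p}0$.*

*(c) Let $m=n$. If $h$ lies on or below every observation and passes through every efficient one, the bootstrap is not consistent on $K$.*

**Proof.** For (a), pass to admissible subsequences. By Fubini's theorem and Alexandrov's theorem, along a further subsequence and for almost every $u\in K$, the convex functions

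$$v\mapsto\varepsilon^{-2}\left[h(u+\varepsilon v)-g(u)-\varepsilon\nabla g(u)^Tv\right]$$

converge to $Q_{g''(u)}$ for almost every $v$. They therefore converge uniformly on bounded sets, and their values and subgradients at the origin tend to zero. This gives condition (c) of Theorem 2.

For (b), assume consistency and fix $r>0$. By Theorem 2(c), with probability tending to one, $G_u(v)>0$ for all $\|v\|\ge r$ on a set of $u$ of measure at least $|K|/2$. For such $u$, apply (2.1) to the tangent plane at $u$. This gives an efficient point within distance $r\varepsilon$ of $u$. Hence $M_n|B_r|\varepsilon^k\ge|K|/2$, and $r$ is arbitrary.

For $h=\widehat g$, Lemma 3 gives $M_n=O_p(n^{k/(d+1)})$, so $m/n\xrightarrow{p}0$ is necessary. It is sufficient by (a), because $\widehat g(u)-g(u)=O_p(n^{-2/(d+1)})$ for almost every $u$.

For (c), suppose that the bootstrap is consistent. By Theorem 2(c) and Fubini's theorem, there are a subsequence and a point $u$ such that Lemma 2 applies to the true model at $u$, and

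$$\xi(v)=\varepsilon^{-2}(h-g)(u+\varepsilon v)$$

differs from an affine function by $o_p(1)$, uniformly on every ball. Write the observations as $(v,e)=((U_i-u)/\varepsilon,\Delta_i/\varepsilon^2)$. Then $\xi(v)\le e$, with equality for efficient observations.

By Lemma 2 and the Poisson limit, we can choose $R_0$, then $\eta$, then $R$, so that each of the following events eventually has probability above $3/4$:

- some efficient observation has $v\in B_{R_0}$;
- no observation lies in $B_{R_0}\times[0,2\eta]$;
- $B_{R_0}$ lies in the convex hull of the locations $v$ of the observations in $B_R\times[0,\eta]$.

The first two events give $\sup_{B_{R_0}}\xi>2\eta$. The third gives $\sup_{B_{R_0}}\xi\le\eta+o_p(1)$, a contradiction. ■

Part (b) includes the failure of the unsmoothed frontier with $m=n$, which KSW anticipate. It also sheds light on their remedy. For a point of interest $u_0$, their equation (4.3) uses the function

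$$u\mapsto\widehat g(u_0)+b^2\left[\widehat g\left(u_0+\frac{u-u_0}{b}\right)-\widehat g(u_0)\right].$$

With $m=n$, its local shape (2.3) at $u_0$ is identical to that of $\widehat g$ with $m=nb^{d+1}$. Under this correspondence, their two conditions on $b$ become $m/n\to0$ and $m\to\infty$, and their rule of thumb becomes $m=n^{2/3}$. Their function changes with $u_0$, so the theorems above cover this counterpart rather than their algorithm itself.

The last example shows that the square root in Theorem 3 cannot be replaced by a higher power. Let $g$ be quadratic on $O$ with $g''=I$, and let $m=n$ and $\widetilde f=f$. Take

$$h(u)=g(u)+a\varepsilon\,\psi(u)\sin(u_1/\sqrt\varepsilon),\qquad0<a<1/2,$$

where $\psi$ is smooth, has compact support in $O$, takes values in $[0,1]$ and equals one near $K$. For large $n$ this function is convex, and its slopes on $\operatorname{supp}\psi$ lie in the open set $\nabla g(O)$, so it is a frontier.

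Put $\omega(t)=(1-a\sin t)^{1/(d+1)}$. Applying Lemma 2 along subsequences on which $\sin(u_1/\sqrt\varepsilon)$ converges shows that $T(u)/\omega(u_1/\sqrt\varepsilon)$ has limiting distribution $F_u$ for each $u\in K$. Fatou's lemma, averaging over the oscillations, and (4.2) then give

$$\delta_n\le\frac1{2\pi}\int_0^{2\pi}(1-\omega)+o_p(1),\qquad\mathcal E_n\ge\frac1{2\pi}\int_0^{2\pi}|1-\omega|-o(1).$$

As $a\to0$, the first integral is of order $a^2$ and the second is of order $a$.

## 6 Conclusions

Under Assumptions 1–3, whether a smooth bootstrap is consistent over a region is decided by one observable number. Asymptotically, pseudo-samples cannot contain too many efficient firms after adjustment for their size. They contain the right number exactly when the bootstrap is consistent, and otherwise the shortfall bounds the error of the bootstrap quantiles from both sides. The ratio $\rho_n$ can be reported alongside bootstrap results and used to compare smoothing methods.

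The results have limits. They are asymptotic, no rate is given for the remainder terms, and finite-sample performance has not been examined here. The ratio detects roughness in a consistent frontier estimate. It does not check Assumption 3, and so gives no protection against gross over-smoothing or a poor density estimate. Finally, the conclusions concern averages over a region on which the frontier is curved almost everywhere. They do not extend to a prescribed single point, or to constant returns to scale.

## A Appendix

Let $w\ge0$ be smooth with compact support in $O$. Let $\psi\ge0$ be smooth and compactly supported, with integer translates summing to one. For $\beta\in(0,1)$, write $w=\sum_j\chi_j$, where $\chi_j(u)=w(u)\psi(u/\beta-j)$ for $j\in\mathbb Z^k$ and identically vanishing terms are omitted. Put

$$A_j=\frac{\int\chi_j\,d\mathcal M}{\int\chi_j},\qquad\lambda_j=(1-\beta)\min_{\operatorname{supp}\chi_j}f_0,\qquad s_j=s(A_j,\lambda_j).$$

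**Lemma A1:** *The function $\sigma$ is locally integrable on $O$. As $\beta\to0$, for almost every $u$ with $w(u)>0$, we have $(A_j,\lambda_j)\to(g''(u),f_0(u))$ uniformly over the $j$ with $\chi_j(u)>0$. Moreover, $\sum_j\int\chi_j|s_j-\sigma|\to0$.*

**Proof:** At almost every $u$, the total variation of $\mathcal M-g''(u)\,dv$ on the ball of radius $r$ about $u$ is $o(r^k)$. If $w(u)>0$ and $\chi_j(u)>0$, then $\chi_j/\int\chi_j$ is $O(\beta^{-k})$ and is supported within $O(\beta)$ of $u$. Together with continuity of $f_0$, this gives the pointwise convergence.

By the arithmetic-geometric mean inequality, $s_j^{1+2/k}\le c\operatorname{tr}A_j$ and $\sigma^{1+2/k}\le c\operatorname{tr}g''$ on $\operatorname{supp}w$, for $\beta\le1/2$ and some constant $c$. Thus $\sigma$ is locally integrable, and

$$\sum_j\int\chi_js_j^{1+2/k}\le c\int w\,d(\operatorname{tr}\mathcal M)<\infty.$$

By Jensen's inequality, $\sum_j\chi_js_j$ is bounded in $L^{1+2/k}$. Hence the functions $\sum_j\chi_j|s_j-\sigma|$ are uniformly integrable, and they tend to zero almost everywhere. ■

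**Proof of Theorem 1:** Consider an admissible sequence. Proposition 1(b) and concavity of $\min\{\cdot,t\}$ give

$$\min\{T(u),t\}\le\min\{W(u),t\}+\mathbf 1\{W(u)<t\}L(u)+\zeta(u).$$

Multiply by $\chi$, integrate and take expectations. By Proposition 1(a), the middle term contributes $\mathbb E\left[\mathbf 1\{W<t\}\int\chi L_u\,du\right]=o(1)$. Apply this to each $\chi_j$, sum over $j$, let $n\to\infty$, and then let $\beta\to0$. Lemma A1 yields

$$\limsup_{n\to\infty}\int w\left[\mathbb E\min\{T,t\}-\mathbb E\min\{\sigma W_0,t\}\right]\le0\tag{A.1}$$

for every smooth $w\ge0$ with compact support in $O$.

Now let $w\ge0$ be continuous on $K$ and zero elsewhere. Choose a smooth $\bar w\ge w$, compactly supported in $O$, with $\int(\bar w-w)\mu$ arbitrarily small. The bracket in (A.1) is at least $-\mu$. Its integral against $w$ therefore exceeds its integral against $\bar w$ by at most $\int(\bar w-w)\mu$. Hence (A.1) holds for $w$ as well. ■

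**Proof of Lemma 3:** Consider an admissible sequence. Let $\widehat h_-$ and $T_-$ be computed without the last pseudo-observation, with $\varepsilon$ unchanged. The linear program for $\widehat h(u)$, when feasible, has a solution using at most $d+1$ points. By exchangeability,

$$0\le\mathbb E\left[T_-(u)-T(u)\right]\le e_0\varepsilon^{-2}(d+1)/m\to0.\tag{A.2}$$

For every $\eta\in(0,e_0)$, the probability that $\sup_K(\widehat h_--h)>\eta$ is exponentially small in $m$. To see this, cover a neighborhood of $K$ by a fixed, fine grid of cubes. Except with exponentially small probability, each cube contains some $U_i^*$ with $i<m$ and $\Delta_i^*\le\eta/2$. Every $u\in K$ is then a convex combination of such points from neighboring cubes, and the Lipschitz property of $h$ gives the bound. Applied to the true model, this also shows that $h=\widehat g$ meets the requirement of Assumption 3.

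Almost surely, the last pseudo-observation is efficient if and only if it lies strictly below $\widehat h_-$. As in Efron (1965), it follows that

$$\mathbb EN^*=m\,\mathbb E\int_K\int_0^{\widehat h_-(u)-h(u)}\widetilde f(u,e)\,de\,du.$$

On $K\times[0,\eta]$, the density $\widetilde f$ is uniformly close to $f_0$ when $\eta$ is small and $n$ is large. Also $m=\varepsilon^{-k-2}$, and $\int_K\mathbb ET=O(1)$ by Theorem 1. Together with (A.2), this proves the first assertion.

For the second, take the true model and put $M=\int_Kf_0\mu$. The first assertion and Theorem 1 give $\limsup\varepsilon^k\mathbb EN\le M$. Let $N_R$ count only those efficient observations over $K$ that have $\Delta_i\le R\varepsilon^2$. By Lemma 2 and bounded convergence,

$$\varepsilon^k\mathbb EN_R=\int_K\int_0^R\operatorname{Prob}(T_-(u)>e)\,f(u,\varepsilon^2e)\,de\,du\to M_R:=\int_Kf_0(u)\int_0^R(1-F_u(e))\,de\,du.$$

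If two observations are both efficient, then almost surely each lies below the DEA frontier of the other $n-2$. Writing $T_{--}$ for the error of that frontier, we obtain

$$\varepsilon^{2k}\mathbb E[N_R(N_R-1)]\le\iint\operatorname{Prob}\left(T_{--}(u)>e,\ T_{--}(u')>e'\right)f(u,\varepsilon^2e)f(u',\varepsilon^2e'),$$

where both integrals extend over $K\times[0,R]$. By the asymptotic independence in Lemma 2, the right side tends to $M_R^2$. Hence $\varepsilon^kN_R\xrightarrow{p}M_R$. Finally,

$$\limsup_{n\to\infty}\varepsilon^k\mathbb E(N-N_R)\le M-M_R,$$

and $M_R\to M$ as $R\to\infty$. ■

The remaining two proofs rest on a common inequality. For a convex function $G$, define

$$J_R(G,A)=\int\Big|\sum_i\alpha_i(G-Q_A)(v_i)\Big|\,|S|\,dv_1\cdots dv_d,$$

where the integral extends over the simplices $S$ that contain the origin and have their vertices in $B_R$.

Integrate $d^{-1}\lambda^de^{-\lambda|C|}$ over the affine functions $\ell$ whose slope has norm at most one and whose intercept exceeds $R+R^2\|A\|$ by an amount in $[0,1]$. Let $\kappa_R(A,\lambda)$ be the smaller of this integral and one; it is positive and continuous. These functions $\ell$ lie above $Q_A$ on $B_R$, and their caps have bounded diameter. Thus (3.1) gives, for large $n$,

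$$\mathbb E|L_u|\ge\Phi_R(G_u,A,\lambda):=\kappa_R(A,\lambda)\min\{1,J_R(G_u,A)\}.\tag{A.3}$$

The function $\Phi_R$ is bounded, and it is continuous in $(A,\lambda)$ uniformly in $G$.

**Lemma A2:** *Consider an admissible sequence, and let $\Lambda(u)$ be either $\|H_u-F_u\|_1$ or $\Phi_R(G_u,g''(u),f_0(u))$. For every $\tau>0$, with $\nu=2d+1+2d/\tau$,*

$$\int_Kf_0\Lambda\le\nu\int_Kf_0(\mu-\mathbb ET)+\tau\phi_d\int_Kf_0\mu+o(1).\tag{A.4}$$

**Proof:** In the setting of Proposition 1, let $\Gamma=\int\chi(\mathbb EW-\mathbb ET)$. Since $\int\chi\,\mathbb EL\to0$, part (b) gives $0\le\int\chi\,\mathbb EP\le\Gamma+o(1)$. It also gives

$$|T-W|=2(T-W)_++(W-T)\le|L|+L+2\zeta+(W-T).$$

By part (c), both $\int\chi\,\mathbb E|L|$ and $\int\chi\,\mathbb E|T-W|$ are therefore at most

$$\nu\Gamma+\tau\phi_d\,\mathbb EW\int\chi+o(1).$$

Apply this to each $\chi_j$. For the second choice of $\Lambda$, use (A.3). For the first, use

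$$\|H_u-F_u\|_1\le\mathbb E|T(u)-W(u)|+|s_j-\sigma(u)|\,\mathbb EW_0.$$

Sum over $j$, let $n\to\infty$, and then let $\beta\to0$. Lemma A1, together with bounded convergence in the case of $\Phi_R$, gives

$$\limsup_{n\to\infty}\int w\left[\Lambda+\nu(\mathbb ET-\mu)-\tau\phi_d\mu\right]\le0$$

for smooth $w\ge0$. The bracket is at least $-(\nu+\tau\phi_d)\mu$. As in the proof of Theorem 1, the inequality therefore extends to $w=f_0\mathbf 1_K$. ■

**Proof of Theorem 2:** By (4.2), it suffices to consider admissible sequences, with (b) replaced by $\int_Kf_0(\mu-\mathbb ET)\to0$. We may also pass to further subsequences freely.

If (c) holds, then along a subsequence $G_u\to Q_{g''(u)}$ uniformly on bounded sets, for almost every $u\in K$. Lemma 2 and continuity of $F_u$ give $\sup_t|H_u(t)-F_u(t)|\to0$ at these points. Bounded convergence yields (a).

If (a) holds, then along a subsequence $H_u$ converges to $F_u$ for almost every $u\in K$. Fatou's lemma gives $\liminf\int_Kf_0\,\mathbb ET\ge\int_Kf_0\mu$, and Theorem 1 gives the opposite bound. This proves (b).

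Now suppose that (b) holds. Since $\tau$ is arbitrary in (A.4), we have $\int_Kf_0\Phi_R\to0$ for every $R$. Hence, along a subsequence, $J_R(G_u,g''(u))\to0$ for all integers $R$ and almost every $u\in K$. Fix such a $u$ and put $A=g''(u)$.

The product $\alpha_d|S|$ is the volume of the simplex with vertices $0,v_1,\dots,v_k$, and $0\in S$ means that $-v_d$ lies in the cone generated by $v_1,\dots,v_k$. By rotational symmetry, the integral of $\sum_i\alpha_iG(v_i)|S|$ over the domain of $J_R$ is therefore a positive constant times $\int_{B_R}G$. It follows that the non-negative convex functions $G_u$ are eventually bounded in $L^1(B_R)$ for every $R$. They are consequently locally bounded, and relatively compact for uniform convergence on bounded sets.

Let $G$ be any limit point, and put $\xi=G-Q_A$. Then $J_R(G,A)=0$ for every $R$. By continuity,

$$\xi\Big(-\sum_{i=1}^kt_iv_i\Big)=-\sum_{i=1}^kt_i\,\xi(v_i)$$

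for all linearly independent $v_1,\dots,v_k$ and all $t_i\ge0$. Taking a single non-zero $t_i$ shows that $\xi$ is odd and homogeneous of degree one. Taking the $v_i$ to be signed coordinate vectors then shows that $\xi$ is linear. Since $Q_A+\xi=G\ge0$, we must have $\xi=0$. Hence $G_u\to Q_A$ uniformly on bounded sets, and (c) follows. ■

**Proof of Theorem 3:** The lower bound follows from (4.2) and the inequality $\|H_u-F_u\|_1\ge|\mu(u)-\mathbb E^*T(u)|$.

For the upper bound, pass to a subsequence along which Assumption 3 and (4.2) hold almost surely, and fix an outcome. Lemma A2 gives, for every $\tau>0$,

$$\mathcal E_n\le(2d+1)\delta_n+\frac{2d\,\delta_n}{\tau}+\tau\phi_d+o(1).$$

Consider any further subsequence along which $\delta_n\to\delta\in[0,1]$. The infimum over $\tau>0$ of $2d\delta/\tau+\tau\phi_d$ is $\sqrt{8d\phi_d\delta}$, which gives the result. ■
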